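# Limits of Gaussian and Bootstrap Approximations in Conditional Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the sieve may be in the inference theory for the QR-PCA estimator of Chen (2022), with $N$ assets, a fixed number of periods and unrestricted dependence over time. Let the basis have dimension $J$ and largest Euclidean norm $\xi$, with $\xi^2\le N^{1-\epsilon}$. We exhibit a one-factor model with an indicator basis, whose errors repeat across periods with positive probability, in which no Gaussian process approximates the normalized intercept or loading estimator, uniformly over quantiles, to smaller order than $(J+\log N)^{1/2}(\xi^2/N)^{1/4}$. Under standard regularity conditions, this order is attained for general bases and any temporal dependence if $J^2\xi^2\log^5N=o(N)$, the sieve bias is negligible, and $J$ is bounded or at least $\log^{3/2}N$. For $\xi^2\asymp J$, the critical sieve size is thus $N^{1/3}$ up to logarithms. We also find the limiting size of the weighted bootstrap test for a zero intercept, at the median, in the same model with equal cells. Depending on the temporal dependence, it can be zero or one when $J/\sqrt N\to\infty$.

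## 1 Introduction

Conditional factor models let the alphas and betas of an asset vary with its characteristics (Connor, Hagmann and Linton, 2012; Kelly, Pruitt and Su, 2019). To accommodate heavy tails, Chen (2022) imposes this structure on the conditional $\tau$th quantile of the return $y_{it}$ given characteristics $z_{it}=z$:
$$Q_t(\tau,z)=\alpha(\tau,z)+\beta(\tau,z)'f_t(\tau),\qquad i\le N,\ t\le T.\tag{1}$$
The proposed estimator, the QR-PCA, runs a sieve quantile regression in each period and takes principal components of the coefficients. Inference rests on a Gaussian coupling that holds in Euclidean norm, uniformly in $\tau$, for fixed $T$ and arbitrary dependence over time.

Let $J$ be the dimension of the basis and $\xi$ its largest norm. Chen's linearization requires $J^3\xi^2\log^2N=o(N)$, and the coupling is verified under $J^7\xi^6\log^6N=o(N)$. For splines, where $\xi^2\asymp J$, this allows about $N^{1/10}$ terms. We ask how far the theory can be extended. The answer is expressed through
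$$n=N/\xi^2,\qquad \gamma_N=(J+\log N)^{1/2}\,n^{-1/4}.\tag{2}$$
Throughout the paper, $n\ge N^\epsilon$ for a fixed $\epsilon>0$.

Our main result is a lower bound. We use a one-factor model with an indicator basis, in which an asset keeps its error from one period to the next with some probability in $(0,1)$. Every Gaussian process, whatever its mean and covariance, then stays at a distance of order at least $\gamma_N$ from the normalized intercept and loading estimators. Hence $J^2\xi^2=o(N)$ is necessary for a coupling. With independent periods, the same model admits a coupling under $J\xi^2\log^2N=o(N)$. Arbitrarily weak temporal dependence can therefore reduce the admissible sieve size from nearly $N^{1/2}$ to $N^{1/3}$.

The reason is as follows. A sample quantile process is close to an empirical process read at a random location $\tau+O_p(n^{-1/2})$. In one sample the displacement does no harm, because local increments have the same law wherever they are read. When two periods share some errors, the covariance of their local increments depends on the difference between their displacements. The QR-PCA combines periods, so its increments are scale mixtures of normal variables. The departure from normality has size $n^{-1/4}$ in each of order $J$ directions.

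Our second result shows that the lower bound is sharp. Under essentially Chen's regularity conditions, with a general basis and any temporal dependence, a coupling exists if $J^2\xi^2\log^5N=o(N)$ and the sieve bias is negligible. Its error is $O_p(\gamma_N)$ when $J$ is bounded or at least $\log^{3/2}N$. For intermediate $J$ we lose at most a factor $\log^{1/4}N$.

Our third result concerns the bootstrap test of $\alpha(\tau,\cdot)=0$. In our model with equal cells and $\tau=1/2$, we obtain its limiting size in closed form. Apart from one exceptional value of a dependence parameter, the size is correct if and only if $J=o(\sqrt N)$. Beyond this range, a true null can be rejected with probability tending to one.

The Gaussian approximation of a single quantile process is well understood. The linearization error has order $N^{-1/4}\log^{1/2}N$ (Kiefer, 1970), yet a suitable Brownian bridge comes within $N^{-1/2}\log N$ (Csörgő and Révész, 1978). Portnoy (2012) obtains a nearly root-$N$ approximation for regression quantiles in fixed dimension. A lower bound on the linearization error therefore does not imply our result, which shows that these faster approximations do not extend to general panels. Deheuvels (1998) proves an $N^{-1/4}$ barrier when the approximants must form one Kiefer process across sample sizes; we place no restriction on the approximants. Ahidar-Coutrix and Berthet (2016) note that the one-sample construction is unavailable for multivariate quantile surfaces and give upper bounds there.

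In growing dimension, Chen builds on Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019). Sharper linearizations for local bases appear in Chao, Volgushev and Cheng (2017) and Cattaneo, Feng and Shigida (2024). Our coupling of the scores follows the martingale embedding method of Eldan, Mikulincer and Zhai (2020), with an operator norm estimate in place of their trace estimate. The slow convergence of the bootstrap variance of a single quantile is due to Hall and Martin (1988). Our size formula depends instead on the bias of the bootstrap second moments, including those between periods.

Section 2 describes the estimator and the model. Section 3 gives the lower and upper bounds, Section 4 treats the bootstrap, and Section 5 concludes. The appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $|I|$ for the length of an interval. The letter $C$ denotes constants that do not depend on $N$. Probability spaces are enlarged when a coupling requires it.

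## 2 The QR-PCA and a One-Factor Model

Let $\mathcal T\subset(0,1)$ be a compact interval. Let $\phi(z)\in\mathbb R^J$ collect all basis functions, and put $\xi=\sup_z\|\phi(z)\|$. The sieve approximations are $\alpha(\tau,z)\approx a(\tau)'\phi(z)$ and $\beta(\tau,z)\approx B(\tau)'\phi(z)$, with $a(\tau)'B(\tau)=0$. The number of factors $K(\tau)<T$ is known. We often suppress $\tau$.

Write $F=(f_1,\dots,f_T)'$, $\bar f=F'1_T/T$ and $M_T=I_T-1_T1_T'/T$. With $\rho_\tau$ the check function, let
$$\tilde Y_t(\tau)\in\arg\min_b\sum_{i\le N}\rho_\tau\big(y_{it}-\phi(z_{it})'b\big),\qquad \tilde Y=(\tilde Y_1,\dots,\tilde Y_T).$$
The columns of $\hat B$ are the $K$ leading unit eigenvectors of $\tilde YM_T\tilde Y'$, and
$$\hat a=(I-\hat B\hat B')\tilde Y1_T/T,\qquad \hat F=\tilde Y'\hat B.$$
With $H=F'M_T\hat F(\hat F'M_T\hat F)^{-1}$, the estimation errors are
$$\Delta_a=\hat a-a,\qquad \Delta_B=\hat B-BH,\qquad \Delta_F=\hat F-F(H')^{-1}.$$

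These errors do not change when the true factors are linearly transformed. We therefore normalize $B'B=I$ and take $F'M_TF$ diagonal with decreasing entries. Eigenvector signs are chosen so that $\hat B'B$ has a nonnegative diagonal. The first-step error is $\mathcal E=\tilde Y-a1_T'-BF'$.

Our negative results use the following model, in which the sieve sorts assets into $J$ groups.

**Assumption 2.1 (One-factor model).** *We have $T\ge2$ and $3\le J\le\xi^2$, and $1/2$ is interior to $\mathcal T$. Moreover:*

*(i) $y_{it}=f_t+u_{it}-1/2$ with $f=(1,-1,0,\dots,0)'$. The characteristic $z_{it}=z_i$ is uniform on $[0,1]$ and independent of $u_i=(u_{i1},\dots,u_{iT})$. The pairs $(z_i,u_i)$ are i.i.d., with a law that does not depend on $N$.*

*(ii) There are $p_{st}\in[0,1]$, with $p_{tt}=1$, such that for all intervals $I,I'\subset[0,1]$,*
$$P(u_{is}\in I,\ u_{it}\in I')=p_{st}|I\cap I'|+(1-p_{st})|I||I'|.$$

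*(iii) Intervals $\mathcal Z_1,\dots,\mathcal Z_J$ partition $[0,1]$, with $|\mathcal Z_j|=\xi^{-2}$ for $j<J$, and $\phi_j=|\mathcal Z_j|^{-1/2}1_{\mathcal Z_j}$.*

Condition (ii) covers the following cases.

- Independent periods have $p_{st}=0$ for $s\ne t$.
- The stationary Markov chain that keeps its value with probability $p$, and is redrawn otherwise, has $p_{st}=p^{|s-t|}$.
- In the mover–stayer model, an asset has a constant error with probability $p$ and independent errors otherwise. Then $p_{st}=p$ for $s\ne t$.

Model (1) holds at every quantile without sieve error. We have $K=1$, $a=0$, $B=(|\mathcal Z_j|^{1/2})_{j\le J}$ and $f_t(\tau)=f_t+\tau-1/2$. If $\hat q_{jt}(\tau)$ denotes the sample $\tau$th quantile of $\{u_{it}:z_i\in\mathcal Z_j\}$, then
$$\sqrt N\,\mathcal E_{jt}(\tau)=\sqrt{N|\mathcal Z_j|}\,\big(\hat q_{jt}(\tau)-\tau\big).\tag{3}$$

## 3 Asymptotic Analysis

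### 3.1 Lower Bound

**Theorem 3.1.** *Suppose Assumption 2.1 holds with $0<p_{12}<1$, and $n\ge N^\epsilon$. For each $N$, let $G_N$ be any $\mathbb R^J$-valued Gaussian process on $\mathcal T$, coupled with the data in any way. Then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ P\Big(\sup_{\tau\in\mathcal T}\|\sqrt N\Delta_a(\tau)-G_N(\tau)\|\le\varepsilon\gamma_N\Big)=0.$$
*The same holds for $\Delta_B$. If $J=\xi^2$ is fixed, it also holds for $\Delta_F$, with $G_N$ taking values in $\mathbb R^T$.*

No correction of the bias or the covariance can remove this error, since the mean and covariance of $G_N$ are free. In particular, the error can vanish only if $J^2\xi^2=o(N)$. When $J\ge\log N$, the proof uses just two quantile indices, at a distance of order $n^{-1/2}$.

### 3.2 Upper Bound

We now return to the general model.

**Assumption 3.1 (Data generating process).** *The histories $(y_{it},z_{it})_{t\le T}$ are i.i.d. across $i$. Given $z_{it}=z$, the distribution function $\mathsf F_t(\cdot|z)$ of $y_{it}$ has a density supported on an interval, where it is bounded by $C$ and $C$-Lipschitz. Its value $g_t(\tau,z)$ at $Q_t(\tau,z)$ is at least $1/C$ for $\tau\in\mathcal T$.*

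**Assumption 3.2 (Basis functions).** *The eigenvalues of $E[\phi(z_{it})\phi(z_{it})']$ lie in $[1/C,C]$. The population coefficient $\pi_t(\tau)$, which solves $E[\phi(z_{it})(\tau-1\{y_{it}\le\phi(z_{it})'\pi\})]=0$, satisfies, for all $t$, $z$ and $\tau\in\mathcal T$,*
$$|Q_t(\tau,z)-\phi(z)'\pi_t(\tau)|\le e_N,\qquad\|\pi_t(\tau)-a(\tau)-B(\tau)f_t(\tau)\|\le e_N/\xi.$$

**Assumption 3.3 (Intercepts and factors).** *Uniformly on $\mathcal T$, we have $\|a\|+\|F\|\le C$, and the eigenvalues of $F'M_TF/T$ differ from zero and from one another by at least $1/C$.*

These correspond to Assumptions 3.1–3.3 and 3.4(i) of Chen (2022), where $e_N=O(J^{-\kappa})$. We take $\mathcal T$ and the conditional supports to be intervals, and we state independence for whole histories. No coupling is assumed. The model of Assumption 2.1 satisfies all three conditions with $e_N=0$.

Put $u_{it}=\mathsf F_t(y_{it}|z_{it})$ and
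$$\Gamma_t(\tau)=E[g_t(\tau,z_{it})\phi(z_{it})\phi(z_{it})'],\qquad \mathbb U_t(\tau)=\frac1{\sqrt N}\sum_{i\le N}\phi(z_{it})\big(\tau-1\{u_{it}\le\tau\}\big).$$
Let $\mathbb N=(\mathbb N_1,\dots,\mathbb N_T)$ be a centered Gaussian process with the covariance of $\mathbb U=(\mathbb U_1,\dots,\mathbb U_T)$. Set $\mathbb D=(\Gamma_1^{-1}\mathbb N_1,\dots,\Gamma_T^{-1}\mathbb N_T)$. For a $J\times T$ matrix $X$, define
$$\begin{aligned}\mathcal L_BX&=XM_TF(F'M_TF)^{-1},\\ \mathcal L_aX&=-B(\mathcal L_BX)'a+(I-BB')\big[X1_T/T-(\mathcal L_BX)\bar f\big],\\ \mathcal L_FX&=1_Ta'\mathcal L_BX-F(\mathcal L_BX)'B+X'B.\end{aligned}$$
Then $\mathcal L_a\mathbb D$, $\mathcal L_B\mathbb D$ and $\mathcal L_F\mathbb D$ are the Gaussian processes of Chen's Theorem 3.2. Finally, let
$$\bar\gamma_N=\big(J+\min\{J,\log N\}^{1/2}\log N\big)^{1/2}n^{-1/4}.$$

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold, $n\ge N^\epsilon$, $J^2\xi^2\log^5N=o(N)$ and $\sqrt n\,e_N=O(1)$. There is a coupling under which*
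$$\max_{\bullet\in\{a,B,F\}}\ \sup_{\tau\in\mathcal T}\|\sqrt N\Delta_\bullet-\mathcal L_\bullet\mathbb D\|=O_p(\bar\gamma_N+\sqrt n\,e_N).\tag{4}$$

We always have $\bar\gamma_N\le\gamma_N\log^{1/4}N$. If $J$ is bounded or $J\ge\log^{3/2}N$, then $\bar\gamma_N=O(\gamma_N)$. In these two regimes, under the growth condition and without sieve error, the theorems give the exact worst-case order for $\hat a$ and $\hat B$, including its logarithm. The term $\sqrt n\,e_N$ is the sieve bias, which also appears in Chen's bound.

The next result shows that temporal dependence causes the barrier in Theorem 3.1.

**Proposition 3.1.** *Suppose Assumption 2.1 holds, $u_{i1},\dots,u_{iT}$ are independent, and $n\ge N^\epsilon$. There is a coupling under which the left side of (4) is $O_p(\sqrt{J/n}\,\log N)$.*

For example, take the Markov chain with $\xi^2=J\asymp N^{2/5}$. The coupling error tends to zero when $p=0$. For every $p\in(0,1)$, the error of every Gaussian coupling of $\sqrt N\Delta_a$ or $\sqrt N\Delta_B$ diverges in probability.

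## 4 Bootstrap Inference

A particular test may remain valid after the coupling has failed, so we study the test of a zero intercept directly. Let $w_1,\dots,w_N$ be independent standard exponential variables, independent of the data. Compute $\tilde Y^*$ by giving asset $i$ the weight $w_i$ in every period. Following Chen (2022), put
$$\hat B^*=\tilde Y^*M_T\hat F(\hat F'M_T\hat F)^{-1},\qquad \hat a^*=(I-P^*)\tilde Y^*1_T/T,$$
where $P^*$ is the projection onto the columns of $\hat B^*$. The test at level $\nu\in(0,1)$ rejects when $N\|\hat a\|^2$ exceeds the conditional $1-\nu$ quantile of $N\|\hat a^*-\hat a\|^2$.

Let $\Phi$ be the standard normal distribution function, and define
$$\psi(p)=p\big(2\sqrt{1-p}-\sqrt{3-2p}\big),\qquad \theta=\frac2{\sqrt\pi}\,\frac{\sum_{s,t}\psi(p_{st})}{\sum_{s,t}p_{st}}.$$

**Theorem 4.1.** *Suppose Assumption 2.1 holds with $\xi^2=J\to\infty$ and $n\ge N^\epsilon$. Take $\tau=1/2$, and use the smallest minimizer when a sample median is not unique. Suppose $J/\sqrt N\to\lambda\in[0,\infty]$, with $\theta\neq0$ if $\lambda=\infty$. Then the null hypothesis is true, and*
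$$P(\text{reject})\to\Phi\big(\Phi^{-1}(\nu)+\theta\lambda\big).$$

Thus, when $\theta\ne0$, the size tends to $\nu$ if and only if $J=o(\sqrt N)$. With independent periods, $\theta=-2/\sqrt\pi$ and the test is conservative. For instance, a 5% test has limiting size about 1.4% at $\lambda=1/2$. This agrees in direction with the undersizing in Chen's Table V, although that design is different.

Dependence can reverse the sign. In the mover–stayer model, $\sum_{s,t}\psi(p_{st})=T[(T-1)\psi(p)-1]$. Since $\psi(1/4)=(\sqrt3-\sqrt{5/2})/4>1/27$, we have $\theta>0$ for $p=1/4$ and $T\ge28$. If also $J/\sqrt N\to\infty$, the test finds a nonzero intercept with probability tending to one, although $\hat a$ converges to zero. These sieve sizes lie outside the range of Chen's theorems, and they mark where any extension must stop.

## 5 Conclusion

With unrestricted temporal dependence, $\xi^2\asymp J$ and negligible sieve bias, the uniform Gaussian approximation of the QR-PCA extends to $N^{1/3}$ terms, up to logarithms, and no further. In our one-factor model, the bootstrap test of a zero intercept remains valid for $J=o(N^{1/2})$ and can fail in either direction beyond that. The lower bound uses errors that repeat exactly across periods. We do not determine the best coupling rate when the errors have a smooth joint density, nor the best rate for $\hat F$ when $J$ grows.

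## Appendix A - Proof of Theorem 3.1

Fix $h>0$. Let $k_N=\lfloor n^{1/20}\rfloor$ and $\tau_k=1/2+kn^{-2/5}$ for $0\le k<k_N$. For a path $x$, define
$$\nabla_kx=n^{1/4}\big[x(\tau_k+h/\sqrt n)-x(\tau_k)\big].$$
All these quantile indices are within $o(n^{-1/3})$ of $1/2$.

Let $N_j$ be the number of assets in cell $j$. Call the design *regular* if $|N_j/(N|\mathcal Z_j|)-1|\le n^{-1/3}$ for all $j$. By Bernstein's inequality, this has probability tending to one.

### A.1 Proof of Theorem 3.1

*Step 1: reduction to increments.* By (3) and the Dvoretzky–Kiefer–Wolfowitz inequality in each cell, $\sup_\tau\|\sqrt N\mathcal E\|=O_p(\sqrt J)$. After scaling by $\sqrt N$, the remainder in Lemma A.1 is $O_p(J/\sqrt N)=o_p(\gamma_N)$. Also $\bar f(\tau)=\tau-1/2$. Hence, uniformly over $|\tau-1/2|\le n^{-1/3}$,
$$\begin{aligned}\sqrt N\Delta_B&=\sqrt N\mathcal Ef/2+o_p(\gamma_N),\\ \sqrt N\Delta_a&=(I-BB')\sqrt N\mathcal E1_T/T+o_p(\gamma_N),\\ \sqrt N\,1_T'\Delta_F/T&=B'\sqrt N\mathcal E1_T/T+o_p(\gamma_N).\end{aligned}\tag{A.1}$$

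Take $c=f/2$ for $\Delta_B$, and $c=1_T/T$ otherwise. For $\Delta_a$ and $\Delta_B$, let $J'=\lfloor(J-1)/2\rfloor$. For $j\le J'$, let $v_j$ have entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $2j-1$ and $2j$, and zeros elsewhere. These vectors are orthonormal and orthogonal to $B$. For $\Delta_F$, take $J'=1$ and $v_1=B$. Put
$$Z_{jk}=\nabla_k\big(v_j'\sqrt N\mathcal Ec\big).$$

Given the design, the rows of $Z$ are independent. Along any sequence of regular designs and rows, Lemma A.2 gives
$$\max_k|Z_{jk}-\bar V_N^{1/2}\zeta_k|=o_p(1),\qquad \bar V_N\to_d\bar V.\tag{A.2}$$
Here the $\zeta_k$ are i.i.d. standard normal and independent of $\bar V_N$. The variable $\bar V$ is the average of two independent copies of the variable $V$ in that lemma, or of $J$ copies in the case of $\Delta_F$.

Fix $\eta\in(0,1)$. By Lemma A.2 we can choose $h$ so that every atom of $V$, and hence of $\bar V$, has mass less than $\eta/2$. Suppose the probability in the theorem is at least $\eta$ along a subsequence. We show that this is impossible for small $\varepsilon$.

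Apply to $G_N$ the linear operations that lead from the estimator to $Z$, and call the resulting Gaussian array $\tilde Z$. By (A.1), with probability at least $\eta-o(1)$,
$$\max_k\|Z_{\cdot k}-\tilde Z_{\cdot k}\|\le3\varepsilon(J+\log N)^{1/2}.\tag{A.3}$$
After passing to a further subsequence, one of the next two cases applies. In both, $\varepsilon'=C\varepsilon$.

*Step 2: the case $J\ge\log N$.* Here (A.3) gives $\|Z_{\cdot0}-\tilde Z_{\cdot0}\|\le\varepsilon'\sqrt{J'}$. Take three independent copies $(Z^r,\tilde Z^r)$ of the pair $(Z_{\cdot0},\tilde Z_{\cdot0})$. Consider the circle
$$\Lambda=\Big\{\lambda\in\mathbb R^3:\ \sum_r\lambda_r=\sum_r\lambda_r^2=1\Big\}.$$
We use the stability property behind Pólya's characterization of the normal law: for each $\lambda\in\Lambda$, the vector $\sum_r\lambda_r\tilde Z^r$ has the law of $\tilde Z_{\cdot0}$.

Let $\Psi(x)=\sum_j\cos(x_j)/J'$, which is $1/\sqrt{J'}$-Lipschitz. Given the three designs, the summands of $\Psi(\sum_r\lambda_rZ^r)$ are independent and bounded. By (A.2), their means converge uniformly over $j$ and regular designs. Therefore
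$$\Psi\Big(\sum_r\lambda_rZ^r\Big)\to_p\mu(\lambda):=\prod_{r=1}^3Ee^{-\lambda_r^2\bar V/2}.$$
All three copies satisfy (A.3) with probability at least $\eta^3-o(1)$, and $\sum_r|\lambda_r|\le\sqrt3$. It follows that
$$\liminf_NP\big(|\Psi(\tilde Z_{\cdot0})-\mu(\lambda)|\le2\varepsilon'\big)\ge\eta^3\quad\text{for each }\lambda\in\Lambda.\tag{A.4}$$

Since $\bar V$ is not constant, the strict Jensen inequality gives
$$d_0:=\mu(1,0,0)-\mu(2/3,2/3,-1/3)>0.$$
By continuity, $\mu(\Lambda)$ contains an interval of length $d_0$. Choose at least $d_0/(5\varepsilon')$ values in it, spaced $5\varepsilon'$ apart. The corresponding events in (A.4) are disjoint, so $\eta^3\le5\varepsilon'/d_0$. This fails for small $\varepsilon$.

*Step 3: the case $J<\log N$.* Put $s_N=\sqrt{2\log k_N}$, which has order $\sqrt{\log N}$. Now (A.3) gives $\max_k|Z_{1k}-\tilde Z_{1k}|\le\varepsilon's_N$. By (A.2), the $Z_{1k}$ are tight uniformly in $k$, and
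$$\max_k|Z_{1k}|/s_N\to_d\bar V^{1/2}.$$

For large $N$, tightness implies $P(|\tilde Z_{1k}|\le2\varepsilon's_N)\ge\eta/2$ for every $k$. The bound on a normal density then shows that each $\tilde Z_{1k}$ has standard deviation at most $4\varepsilon's_N/\eta$. By the Gaussian Poincaré inequality,
$$\operatorname{var}\big(\max_k|\tilde Z_{1k}|\big)\le\max_k\operatorname{var}(\tilde Z_{1k}).$$
So $\max_k|\tilde Z_{1k}|/s_N$ is within $\sqrt{\varepsilon'}$ of its mean, except with probability $16\varepsilon'/\eta^2$. For $\varepsilon'\le1$, these facts yield
$$\eta\le16\varepsilon'/\eta^2+\sup_xP\big(|\bar V^{1/2}-x|\le3\sqrt{\varepsilon'}\big).$$
As $\varepsilon\downarrow0$, the right side tends to the mass of the largest atom of $\bar V$, which is below $\eta/2$. This is again a contradiction. ∎

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Under Assumption 3.3, if $\|\mathcal E\|$ is below a small constant, then $\|\Delta_\bullet-\mathcal L_\bullet\mathcal E\|\le C\|\mathcal E\|^2$ for $\bullet\in\{a,B,F\}$.*

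*Proof.* We have $\tilde YM_T=BF'M_T+\mathcal EM_T$. The eigenvalue gaps and the Davis–Kahan theorem give $\|\hat B-B\|\le C\|\mathcal E\|$. Since $a'B=0$, also $\|\hat F-F\|+\|H-I\|\le C\|\mathcal E\|$.

The eigenvector equation reads $\hat B=\tilde YM_T\hat F(\hat F'M_T\hat F)^{-1}$. As in Chen (2022, Appendix A), it yields the identities
$$\begin{aligned}\Delta_B&=\mathcal EM_T\hat F(\hat F'M_T\hat F)^{-1},\\ \Delta_a&=-\hat B\Delta_B'a+(I-\hat B\hat B')\big(\mathcal E1_T/T-\Delta_BH^{-1}\bar f\big),\\ \Delta_F&=1_Ta'\Delta_B-F(H')^{-1}\Delta_B'\hat B+\mathcal E'\hat B.\end{aligned}$$
Replacing $(\hat B,\hat F,H)$ by $(B,F,I)$ on the right changes each expression by $O(\|\mathcal E\|^2)$. ∎

**Lemma A.2.** *Let $\hat q_1,\dots,\hat q_T$ be the marginal sample quantile functions of $m$ independent copies of $u_i$ in Assumption 2.1, where $|m/n-1|\le n^{-1/3}$. Put $x(\tau)=\sqrt n\sum_tc_t(\hat q_t(\tau)-\tau)$. Then*
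$$\max_{k<k_N}|\nabla_kx-V_N^{1/2}\zeta_k|=o_p(1),$$
*where the $\zeta_k$ are i.i.d. standard normal and independent of $V_N$, and*
$$V_N\to_dV=\sum_{s,t}c_sc_tp_{st}\big(h-|\ell_s-\ell_t|\big)_+,\qquad \ell\sim N\big(0,(p_{st}/4)_{s,t}\big).$$
*If $0<p_{12}<1$ and $c\in\{f/2,1_T/T\}$, the mass of the largest atom of $V$ tends to zero as $h\to\infty$.*

*Proof.* Let $\mathbb A_t$ be the uniform empirical process of period $t$. Any sample quantile satisfies
$$\sqrt m(\hat q_t(\tau)-\tau)=-\mathbb A_t(\hat q_t(\tau))+O(m^{-1/2}).$$
Lemma B.2 with $\phi=1$ couples $(\mathbb A_t)_t$ to correlated Brownian bridges $(\mathbb B_t)_t$ with error $O_p(m^{-1/2}\log^{7/2}m)$. Thus, uniformly in $\tau$,
$$\sqrt n(\hat q_t(\tau)-\tau)=-\mathbb B_t(\hat q_t(\tau))+O_p(n^{-1/3}).\tag{A.5}$$

Represent $\mathbb B_t(v)=\mathcal W\{u:u_t\le v\}-v\mathcal W([0,1]^T)$, where $\mathcal W$ is Gaussian white noise whose control measure is the law of $u_i$. Let $I=[1/2-2n^{-1/3},1/2+2n^{-1/3}]$, and let $A$ be the set of $u$ with some coordinate in $I$. Define
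$$\ell_t^N=-\mathcal W\big(\{u_t\le1/2\}\setminus A\big)+\tfrac12\mathcal W(A^c).$$
This vector is independent of the noise on $A$. Since $A$ has measure $O(n^{-1/3})$, we have $\ell^N\to_d\ell$ and $\sup_{v\in I}|\mathbb B_t(v)+\ell^N_t|=O_p(n^{-1/6})$.

By (A.5), $\hat q_t(\tau)=\tau+\ell^N_t/\sqrt n+O_p(n^{-2/3})$ uniformly over $|\tau-1/2|\le n^{-1/3}$. Substitute this back into (A.5). Lévy's modulus of continuity gives, on the same range,
$$\sqrt n(\hat q_t(\tau)-\tau)=-\mathbb B_t(\tau+\ell^N_t/\sqrt n)+O_p(n^{-1/3}\log^{1/2}n).$$
With $I_{kt}=\tau_k+(\ell^N_t,\ell^N_t+h]/\sqrt n$, it follows that, uniformly in $k$,
$$\nabla_kx=-n^{1/4}\sum_tc_t\mathcal W\{u_t\in I_{kt}\}+o_p(1).$$

On the event $\|\ell^N\|\le\log n$, for large $n$, all these intervals lie in $I$, and those with different $k$ are disjoint. Given $\ell^N$, the leading terms therefore form a centered Gaussian vector. By Assumption 2.1(ii), its covariance is
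$$\Sigma=V_NI_{k_N}+O(n^{-1/2})1_{k_N}1_{k_N}',$$
where $V_N$ is the expression for $V$ evaluated at $\ell^N$. Write this vector as $\Sigma^{1/2}\zeta$, with $\zeta$ standard normal and independent of $\ell^N$. Then
$$\|\Sigma^{1/2}\zeta-V_N^{1/2}\zeta\|\le\|\Sigma-V_NI_{k_N}\|_2^{1/2}\|\zeta\|=O_p(k_Nn^{-1/4})=o_p(1).$$

For the last claim, consider the event $\max_{s,t}|\ell_s-\ell_t|\le h$. There $V$ equals a constant minus $\sum_{s,t}c_sc_tp_{st}|\ell_s-\ell_t|$. For both choices of $c$, the nonzero terms of this sum have a common sign, and the $(1,2)$ term is almost surely nonzero. The sum is positively homogeneous in $\ell$, so it has no atoms by the polar decomposition of a standard Gaussian vector. Hence every atom of $V$ has mass at most $P(\max_{s,t}|\ell_s-\ell_t|>h)$. ∎

## Appendix B - Proof of Theorem 3.2

We use two standard inequalities for independent centered summands $X_i$ and $x\ge1$. For vectors with $\|X_i\|\le b$ and $\Sigma=\sum_iEX_iX_i'$, Bousquet (2002) implies that, with probability at least $1-e^{-x}$,
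$$\Big\|\sum_iX_i\Big\|\le C\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|_2x}+bx\big).\tag{B.1}$$
For symmetric $D\times D$ matrices with $\|X_i\|_2\le b$ and $\|\sum_iEX_i^2\|_2\le v$, the matrix Bernstein inequality (Tropp, 2012) gives, with probability at least $1-2De^{-x}$,
$$\Big\|\sum_iX_i\Big\|_2\le C(\sqrt{vx}+bx).\tag{B.2}$$
Note also that Assumption 3.2 implies $J\le C\xi^2$.

### B.1 Proofs of Theorem 3.2 and Proposition 3.1

*Proof of Theorem 3.2.* Since $n\ge N^\epsilon$, the error in Lemma B.2 is $o_p(\gamma_N)$. Together with Lemma B.1 and Assumption 3.2, this gives
$$\sup_\tau\|\sqrt N\mathcal E-\mathbb D\|=O_p(\bar\gamma_N+\sqrt n\,e_N).$$
Lemma B.1 also gives $\sup_\tau\|\sqrt N\mathcal E\|=O_p(\sqrt J)$. The maps $\mathcal L_\bullet$ are uniformly bounded, and the scaled remainder in Lemma A.1 is $O_p(J/\sqrt N)=O_p(\sqrt{J/n})$. This proves (4). ∎

*Proof of Proposition 3.1.* By Theorem 1 of Csörgő and Révész (1978), the uniform quantile process of $m$ observations can be coupled to a Brownian bridge so that their uniform distance exceeds $(C\log m+x)/\sqrt m$ with probability at most $Ce^{-x/C}$. Given the design, apply this independently to each of the $JT$ samples in (3). The bridges are independent, so together they have the law of $\mathbb D$.

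The choice of minimizer changes a sample quantile by at most one spacing, which is $O_p(\log N/N_j)$ uniformly in $j$ and $t$. Also $N|\mathcal Z_j|/N_j=1+O_p(\sqrt{\log N/n})$ uniformly in $j$. A union bound gives $\sup_\tau\|\sqrt N\mathcal E-\mathbb D\|=O_p(\sqrt{J/n}\log N)$. Lemma A.1 completes the proof. ∎

### B.2 Auxiliary Lemmas

**Lemma B.1.** *Under the conditions of Theorem 3.2, for each $t$, we have $\sup_{\tau\in\mathcal T}\|\mathbb U_t\|=O_p(\sqrt J)$ and*
$$\sup_{\tau\in\mathcal T}\|\sqrt N(\tilde Y_t-\pi_t)-\Gamma_t^{-1}\mathbb U_t\|=O_p(\bar\gamma_N).$$

*Proof.* Drop $t$, and write $\phi_i=\phi(z_i)$ and $g_i=g(\tau,z_i)$. The growth conditions imply $\gamma_N\log^{5/4}N\to0$.

*Step 1: regularity in $\tau$.* The quantiles $Q(\tau,z)$ stay a fixed distance from the ends of the conditional support, and $Q$ and $g$ are Lipschitz in $\tau$. Hence $\Gamma$ and $\Gamma^{-1}$ are bounded and Lipschitz in operator norm.

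For $b=\pi(\tau)-\pi(\tau')$, subtracting the two moment conditions gives
$$E[\bar g_i(\phi_i'b)^2]=(\tau-\tau')E[\phi_i'b],$$
where $\bar g_i$ is the average density between the two fitted values. It is bounded away from zero because $e_N\to0$. So $\pi$ is Lipschitz.

Let $\mathcal T_N\subset\mathcal T$ be a grid with mesh $N^{-3}$. All bounds in Steps 2–4 are uniform on this grid.

*Step 2: a center that depends only on lower quantiles.* Put $d=C_1\sqrt{\log N/n}$, with $C_1$ large, and define
$$\tau^-=\tau-d,\qquad \delta(\tau)=\Gamma(\tau)^{-1}\mathbb U(\tau^-),\qquad \omega_i=\frac{1\{u_i>\tau^-\}}{1-\tau^-}.$$
By (B.2), and by Hoeffding's inequality given the design, with probability tending to one,
$$\Big\|\frac1N\sum_i\phi_i\phi_i'\Big\|_2\le C,\qquad\max_i|\phi_i'\delta|\le C\xi\sqrt{\log N}.\tag{B.3}$$
This $C$ does not depend on $C_1$. By (B.2) and (B.1),
$$\Big\|\frac1N\sum_i\omega_ig_i\phi_i\phi_i'-\Gamma\Big\|_2=O_p(d),\qquad\|\mathbb U(\tau)-\mathbb U(\tau^-)\|=O_p(\gamma_N\log^{1/4}N).\tag{B.4}$$

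Given the design, $\mathbb U(s)/(1-s)$ is a martingale in $s$. Under the first bound in (B.3), Doob's inequality shows that $\sup_{s\le\max\mathcal T}|b'\mathbb U(s)|$ has conditional second moment at most $C\|b\|^2$ for each $b$. Apply this to the coordinate vectors. Apply it also to the initial value and the derivative of the curve $\tau\mapsto\Gamma(\tau)^{-1}\phi_i$, both of norm at most $C\xi$, and integrate along the curve. We obtain
$$\sup_{s\le\max\mathcal T}\|\mathbb U(s)\|=O_p(\sqrt J),\qquad\frac1N\sum_i\|\phi_i\|^2\sup_\tau|\phi_i'\delta(\tau)|=O_p(J\xi).\tag{B.5}$$

*Step 3: expansion of a subgradient.* A subgradient of the objective divided by $\sqrt N$ is
$$\mathbb S_\tau(b)=\frac1{\sqrt N}\sum_i\phi_i\big(1\{y_i\le\phi_i'b\}-\tau\big).$$
For $\|v\|\le1/\log N$, let $b_v=\pi+(\delta+v)/\sqrt N$ and $s_i(v)=\mathsf F(\phi_i'b_v|z_i)$. Under (B.3), $|s_i(v)-\tau|\le d/2$ if $C_1$ is large. We can write
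$$\mathbb S_\tau(b_v)=-\mathbb U(\tau)+\mathbb M(v)+\frac1{\sqrt N}\sum_i\omega_i\phi_i\big(s_i(v)-\tau\big),$$
where
$$\mathbb M(v)=\frac1{\sqrt N}\sum_i\phi_i\Big[1\{u_i\le s_i(v)\}-1\{u_i\le\tau\}-\omega_i\big(s_i(v)-\tau\big)\Big].$$

The Lipschitz property of the density gives
$$s_i(v)-\tau=\big[\mathsf F(\phi_i'\pi|z_i)-\tau\big]+\big(g_i+O(d)\big)\phi_i'(\delta+v)/\sqrt N.$$
The vectors $\omega_i\phi_i[\mathsf F(\phi_i'\pi|z_i)-\tau]$ are centered, by the definition of $\pi$. By (B.1), they contribute $O_p(e_N\sqrt{J+\log N})$. By (B.3)–(B.5), the second term contributes $\Gamma(\delta+v)+O_p(d\sqrt J)$. Therefore, uniformly in $v$,
$$\mathbb S_\tau(b_v)=\Gamma(v-v^0)+\mathbb M(v)+o_p(\gamma_N),\qquad v^0=\Gamma^{-1}[\mathbb U(\tau)-\mathbb U(\tau^-)].\tag{B.6}$$
By (B.4), $\|v^0\|=o_p(1/\log N)$.

*Step 4: the size of $\mathbb M$.* For each grid point, condition on the design and on the indicators $1\{u_i\le\tau^-\}$. This fixes every $s_i(v)$ and determines whether (B.3) holds at that point. The $u_i$ above $\tau^-$ remain independent and uniform on $(\tau^-,1)$. Under (B.3), $\mathbb M(v)$ is thus a sum of conditionally independent centered vectors of norm at most $C/\sqrt n$.

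The conditional covariance of $\mathbb M(0)$ is at most $CN^{-1}\sum_i\phi_i\phi_i'|s_i(0)-\tau|$, and
$$|s_i(0)-\tau|\le C\big(e_N+|\phi_i'\delta|/\sqrt N\big).$$
By (B.3) and (B.5), this covariance has trace $O_p(J/\sqrt n)$ and operator norm $O_p(\min\{J,\log N\}^{1/2}/\sqrt n)$. Applying (B.1) with $x=C\log N$ gives $\|\mathbb M(0)\|=O_p(\bar\gamma_N)$.

The conditional covariance of $\mathbb M(v)-\mathbb M(0)$ has operator norm at most $C/(\sqrt n\log N)$. Take a $1/N$-net of the ball $\|v\|\le1/\log N$ with at most $(3N)^J$ points. Applying (B.1) with $x=CJ\log N$ shows that, on the net,
$$\|\mathbb M(v)-\mathbb M(0)\|=O_p\big(\sqrt J\,n^{-1/4}+J\log N/\sqrt n\big)=O_p(\gamma_N).$$

Moving to the nearest net point changes each $s_i(v)$ by at most $C/N$. At a given net point, the number of $i$ with $|u_i-s_i(v)|\le C/N$ has bounded conditional mean. By Chernoff's bound it is $O_p(J\log N)$, simultaneously over the net and the grid. The resulting change in $\mathbb M$ is $O_p(J\log N/\sqrt n)$. Hence $\sup_v\|\mathbb M(v)\|=O_p(\bar\gamma_N)$.

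*Step 5: convexity.* Let $\tau'\in\mathcal T$ be within $N^{-3}$ of a grid point $\tau$. Then $\|\mathbb S_{\tau'}-\mathbb S_\tau\|\le N^{-2}$. Take a constant $A$ large. By (B.6), with probability arbitrarily close to one for large $N$,
$$x'\mathbb S_{\tau'}(b_{v^0+x})>0\quad\text{for all such }\tau,\tau'\text{ and all }\|x\|=A\bar\gamma_N.$$
These points lie in the ball of Step 3, because $\bar\gamma_N\log N\to0$. By convexity, every minimizer satisfies
$$\|\sqrt N(\tilde Y(\tau')-\pi(\tau))-\Gamma(\tau)^{-1}\mathbb U(\tau)\|\le A\bar\gamma_N.$$

With probability tending to one, no two $u_i$ are within $N^{-3}$ of each other. In that case $\|\mathbb U(\tau')-\mathbb U(\tau)\|\le C/\sqrt n$. Step 1 now allows us to replace $\tau$ by $\tau'$. ∎

**Lemma B.2.** *Suppose the histories $(z_{it},u_{it})_{t\le T}$ are i.i.d., each $u_{it}$ is uniform and independent of $z_{it}$, $\|E\phi(z_{it})\phi(z_{it})'\|_2\le C$, and $J\le C\xi^2\le CN$. There is a coupling under which*
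$$\sup_{\tau\in[0,1]}\|\mathbb U(\tau)-\mathbb N(\tau)\|=O_p\big(\sqrt{J/n}\,\log^{7/2}N\big).$$

*Proof.* We first consider i.i.d. centered vectors $X_i$ with $\|X_i\|\le b$, in dimension at most $N^C$. We construct $G\sim N(0,N\operatorname{var}X_1)$ such that, for any nonrandom set $\mathcal V$ of at most $N^C$ unit vectors,
$$\max_{v\in\mathcal V}\Big|v'\Big(\sum_iX_i-G\Big)\Big|=O_p(b\log^{5/2}N).\tag{B.7}$$

We may assume that $X_1$ has finite support. To see this, replace it by its conditional mean on a finite partition of mesh $b/N$, and add to $G$ an independent Gaussian vector with the missing covariance. Both changes have norm $O_p(b)$.

*Step 1: embedding.* We use a construction in the spirit of Kiefer (1972). The centered laws on a finite set form a polytope, and its extreme points have affinely independent supports. Write the law of $X_1$ as a mixture of extreme laws and draw one of them. Run a Brownian motion from zero inside the simplex spanned by its support. Whenever the motion reaches a face, continue within that face, until a vertex is reached at time $\sigma$. The terminal point has mean zero, so by affine independence it has the chosen extreme law.

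Thus $X_1=\int_0^\infty P_s\,dW_s$ in law, where $P_s$ is an orthogonal projection that is nonzero exactly for $s<\sigma$. By Itô's formula for the squared norm, the conditional expected remaining time is always at most $b^2$. Markov's inequality and iteration give $P(\sigma>2kb^2)\le2^{-k}$.

Take $N$ independent copies, and put $A_s=\sum_iP_{is}$ and $\bar A_s=EA_s$. As in Eldan, Mikulincer and Zhai (2020), represent the sum with a single Brownian motion and define $G$ from that motion:
$$\sum_iX_i=\int_0^\infty A_s^{1/2}\,d\tilde W_s,\qquad G=\int_0^\infty\bar A_s^{1/2}\,d\tilde W_s.$$
The vector $G$ has the required law.

*Step 2: comparison of square roots.* Fix $s$ and omit it. For $\lambda>0$, let $R=(\bar A+\lambda I)^{-1/2}$ and
$$e(\lambda)=\|R(A-\bar A)R\|_2=\sup_{v\ne0}\frac{|v'(A-\bar A)v|}{v'(\bar A+\lambda I)v}.$$
The summands $R(P_i-EP_i)R$ have norm at most $1/\lambda$. Their variance parameter in (B.2) is at most $\lambda^{-1}\|R\bar AR\|_2\le1/\lambda$.

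Apply (B.2) at dyadic values of $\lambda$, and use the fact that $e$ is nonincreasing. For a suitable $\lambda_0=C\log N$, with probability at least $1-1/N$,
$$e(\lambda)\le\tfrac12\sqrt{\lambda_0/\lambda}\qquad\text{for all }\lambda\in[\lambda_0,N^2].$$
Now use the formula
$$A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty\sqrt\lambda\,\big[(\bar A+\lambda I)^{-1}-(A+\lambda I)^{-1}\big]\,d\lambda.$$
The bracket has norm at most $1/\lambda$ below $\lambda_0$, at most $2e(\lambda)/\lambda$ on $[\lambda_0,N^2]$, and at most $N/\lambda^2$ above $N^2$. So $\|A^{1/2}-\bar A^{1/2}\|_2\le C\log^{3/2}N$ on this event.

We always have $\|A^{1/2}-\bar A^{1/2}\|_2^2\le\|A\|_2+\|\bar A\|_2\le2N$. Consequently,
$$E\|A_s^{1/2}-\bar A_s^{1/2}\|_2^2\le\min\{C\log^3N,\ 2NP(\sigma>s)\}.$$
The integral $\mathcal Q=\int_0^\infty\|A_s^{1/2}-\bar A_s^{1/2}\|_2^2\,ds$ therefore has mean at most $Cb^2\log^4N$. It bounds the quadratic variation of the error in every unit direction $v$. The exponential martingale inequality gives
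$$P\Big(\Big|v'\Big(\sum_iX_i-G\Big)\Big|>x\sqrt q,\ \mathcal Q\le q\Big)\le2e^{-x^2/2}.$$
A union bound proves (B.7).

*Step 3: the score process.* Let $I$ range over the dyadic intervals of $(0,1]$ of levels up to $\lceil3\log_2N\rceil$. Take
$$X_i=\big(\phi(z_{it})(|I|-1\{u_{it}\in I\})\big)_{t,I}.$$
Then $\|X_i\|\le C\xi\sqrt{\log N}$. At a point of the finest grid, each entry of $\sqrt N\mathbb U(\tau)$ is a sum of $O(\log N)$ coordinates of $\sum_iX_i$. By (B.7), all entries of $\mathbb U$ on the grid are coupled with uniform error $O_p(n^{-1/2}\log^{7/2}N)$.

Complete $\mathbb N$ between grid points according to its conditional law. Each entry is a bounded multiple of a Brownian bridge, so the entries move by $O_p(1/N)$ within grid cells, uniformly. With probability tending to one, no grid cell contains two $u_{it}$ from the same period. In that case $\mathbb U$ moves by at most $C/\sqrt n$ within each cell. Summing squares over the $JT$ entries proves the lemma. ∎

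## Appendix C - Proof of Theorem 4.1

In a cell with $m$ assets, let $\hat q_t$ and $q_t^*$ be the unweighted and weighted medians of the $u_{it}$. Put
$$X_t=\sqrt m(\hat q_t-1/2),\qquad X_t^*=\sqrt m(q_t^*-1/2),\qquad D_t=X_t^*-X_t.$$
We add a subscript $j$ to indicate the cell. Let $\mu_0=(2\pi)^{-1/2}$ and $\sigma^2=\sum_{s,t}p_{st}/4$.

### C.1 Proof of Theorem 4.1

We condition on a sequence of regular designs, so that the cells are independent. Write $\lambda_N=\sqrt{J/n}=J/\sqrt N$ and $\mathcal E^*=\tilde Y^*-BF'$. Let $\bar e=\mathcal E1_T/T$ and $\bar e^*=\mathcal E^*1_T/T$.

*Step 1: removing the projections.* Since $a=0$ and $\bar f=0$,
$$\hat a=\bar e-\hat B\hat B'\bar e,\qquad\hat a^*=\bar e^*-P^*\bar e^*.$$
By Lemma C.1(i), $\|\mathcal E\|+\|\mathcal E^*\|=O_p(\sqrt{J/N})$. Moreover, $\sqrt NB'\bar e$ and $\sqrt NB'\bar e^*$ have bounded variances and means $O(\lambda_N)$.

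By the proof of Lemma A.1 and the definition of $\hat B^*$, both $\hat B$ and $\hat B^*$ are within $O_p(\sqrt{J/N})$ of $B$. So the inner product of either vector with $\sqrt N\bar e$ or $\sqrt N\bar e^*$ is $O_p(1+\lambda_N)$. Expanding the squared norms gives
$$T^2N\|\hat a\|^2=\sum_jU_j+O_p(1+\lambda_N^2),\qquad T^2N\|\hat a^*-\hat a\|^2=\sum_jU_j^*+O_p(1+\lambda_N^2),\tag{C.1}$$
where
$$U_j=\frac n{N_j}\Big(\sum_tX_{jt}\Big)^2,\qquad U_j^*=\frac n{N_j}\Big(\sum_tD_{jt}\Big)^2.$$
Note that $(1+\lambda_N^2)/\sqrt J=J^{-1/2}+\lambda_Nn^{-1/2}=o(1+\lambda_N)$.

*Step 2: normal limits.* Let $U_j^{**}$ be computed from a second, independent set of weights. By Lemma C.1(i), the vectors $(U_j,U_j^*,U_j^{**})$ have bounded moments, and their covariance matrices tend to $2\sigma^4I_3$ uniformly in $j$. Center the three sums over $j$ and divide by $\sqrt{2J}\sigma^2$. By Lyapunov's theorem, the resulting variables $(S,S^*,S^{**})$ converge to independent standard normals.

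For each $x$, the first two moments of $P(S^*\le x\mid\text{data})$ therefore tend to $\Phi(x)$ and $\Phi(x)^2$. Hence this conditional probability converges in probability to $\Phi(x)$.

*Step 3: the difference of centers.* Lemma C.1(ii) gives
$$\frac{\sum_j(EU_j-EU_j^*)}{\sqrt{2J}\sigma^2}=\lambda_N\Big(\frac{\mu_0\sum_{s,t}\psi(p_{st})}{\sqrt2\,\sigma^2}+o(1)\Big)=\lambda_N(\theta+o(1)).$$
Subtract $\sum_jEU_j^*$ from both statistics in (C.1), and divide by $\sqrt{2J}\sigma^2$. On this scale, the test statistic is $S+\theta\lambda_N+o_p(1+\lambda_N)$, and the critical value is $\Phi^{-1}(1-\nu)+o_p(1+\lambda_N)$. The theorem follows for finite $\lambda$, and for $\lambda=\infty$ when $\theta\ne0$. ∎

### C.2 Auxiliary Lemma

**Lemma C.1.** *As $m\to\infty$, the following hold.*

*(i) The variables $X_t$ and $X_t^*$ have bounded moments of every order and means $O(m^{-1/2})$. If $D_t'$ is computed from an independent set of weights, then $(\sum_tX_t,\sum_tD_t,\sum_tD_t')\to_dN(0,\sigma^2I_3)$.*

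*(ii) $\sqrt m\,(EX_sX_t-ED_sD_t)\to\mu_0\psi(p_{st})$.*

*Proof. Step 1: one period.* We have $\hat q_t=u_{(k)}$ with $k=\lceil m/2\rceil$. Normalized partial sums of exponential variables are uniform order statistics. Hence $q_t^*=u_{(k^*)}$, where $k^*-1$ is binomial$(m-1,1/2)$ and independent of that period's observations. The moment and mean bounds in (i) follow from those of beta and binomial laws. The beta law also gives $EX_t^2=1/4+O(1/m)$.

A sum of $r$ uniform spacings has second moment $r(r+1)/[(m+1)(m+2)]$. Therefore
$$ED_t^2=\frac{m\,[E(k^*-k)^2+E|k^*-k|]}{(m+1)(m+2)}=\frac14+\frac{\mu_0+o(1)}{\sqrt m}.\tag{C.2}$$
Since $\psi(1)=-1$, this proves (ii) for $s=t$.

*Step 2: the remainders.* Define
$$\mathbb A_t(v)=\frac1{\sqrt m}\sum_i(1\{u_{it}\le v\}-v),\qquad\mathbb A_t^*(v)=\frac1{\sqrt m}\sum_iw_i(1\{u_{it}\le v\}-v).$$
Put $L_t=-\mathbb A_t(1/2)$, $R_t=X_t-L_t$, and
$$W_t^m(x)=m^{1/4}\big[\mathbb A_t(1/2+x/\sqrt m)-\mathbb A_t(1/2)\big],\qquad|x|\le\sqrt m/2.$$
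Define $L_t^*$, $R_t^*$ and $W_t^{*m}$ in the same way from $\mathbb A_t^*$ and $X_t^*$. With $\bar w$ the average weight, the equations defining the medians give
$$\begin{aligned}m^{1/4}R_t&=-W_t^m(X_t)+O(m^{-1/4}),\\ m^{1/4}R_t^*&=-W_t^{*m}(X_t^*)+m^{1/4}(1-\bar w)X_t^*+O(m^{-1/4}\max_iw_i).\end{aligned}\tag{C.3}$$

On each half-line, $W_t^m(x)/(1-|x|/\sqrt m)$ is a martingale in $|x|$. The inequalities of Doob and Rosenthal give $E\sup_{|x|\le r}|W_t^m(x)|^8\le Cr^4$ for $r\ge1$. By the Cauchy–Schwarz inequality,
$$E|W_t^m(X_t)|^4\le C\sum_{r\ge1}r^2P(|X_t|\ge r-1)^{1/2}\le C.$$
The starred quantities obey the same bounds. Thus $m^{1/4}R_t$ and $m^{1/4}R_t^*$ have bounded fourth moments. In particular the remainders vanish, and the central limit theorem for $L_t$ and $L_t^*-L_t$ completes (i).

*Step 3: their joint limit.* The Lindeberg theorem gives joint finite-dimensional convergence of $(L,L^*,W^m,W^{*m})$. The martingale functional central limit theorem on each half-line gives tightness of the processes on compact sets. The limit $(\ell,\ell^*,W,W^*)$ is centered Gaussian with continuous paths. With $\kappa(x,y)=(|x|+|y|-|x-y|)/2$, its covariances are
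$$\begin{gathered}E\ell_s\ell_t=E\ell_s^*\ell_t=p_{st}/4,\qquad E\ell_s^*\ell_t^*=p_{st}/2,\\ EW_s(x)W_t(y)=EW_s^*(x)W_t(y)=p_{st}\kappa(x,y),\qquad EW_s^*(x)W_t^*(y)=2p_{st}\kappa(x,y).\end{gathered}$$
The processes are independent of $(\ell,\ell^*)$, since the corresponding covariances before the limit are $O(m^{-1/4})$. By (C.3), the scaled remainders converge jointly to $-W_t(\ell_t)$ and $-W_t^*(\ell_t^*)$. Step 2 justifies convergence of their second moments.

*Step 4: two periods.* Let $p=p_{st}$. Given the weights and the period-$t$ observations, $L_s$ and $L_s^*$ have means $pL_t$ and $pL_t^*$. The same holds with $s$ and $t$ exchanged. It follows that
$$\begin{aligned}EX_s^*X_t^*-pEX_t^{*2}&=ER_s^*R_t^*-pER_t^{*2},\\ EX_s^*X_t-pEX_t^*X_t&=ER_s^*R_t-pER_t^*R_t.\end{aligned}$$
By Step 3, after multiplication by $\sqrt m$, the right sides converge respectively to
$$-pE|\ell_s^*-\ell_t^*|=-2p\mu_0\sqrt{1-p}$$
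and
$$\frac p2\big(E|\ell_t^*-\ell_t|-E|\ell_s^*-\ell_t|\big)=\frac{p\mu_0}2\big(1-\sqrt{3-2p}\big).$$

By symmetry, $EX_sX_t-ED_sD_t=2EX_s^*X_t-EX_s^*X_t^*$. By (C.2), $\sqrt m\,(2EX_t^*X_t-EX_t^{*2})\to-\mu_0$. Combining these limits gives
$$\sqrt m\,(EX_sX_t-ED_sD_t)\to p\mu_0\big[-1+1-\sqrt{3-2p}+2\sqrt{1-p}\big]=\mu_0\psi(p).$$
This proves (ii). ∎
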